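# Lossless Streaming of Finite Markov Sources over Burst Erasure Channels: Sharper Bounds and a Harmonic-Mean Law for Replenishment Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frames from a finite-alphabet source, i.i.d. in space and Markov in time, are encoded causally and sent over a channel that erases one burst of at most $B$ packets. Each frame must be reproduced losslessly and without delay, except for the erased frames and the next $W$. Etezadi, Khisti and Trott bounded the minimum rate $R(B,W)$ from both sides.

We give single-letter bounds that are at least as tight for all $B,W\ge1$. The lower bound is strictly better whenever the transition matrix is positive and nonsingular. The upper bound is strictly better for such matrices when $B$ is large enough, and for every $B$ for binary symmetric sources with correlation in $(0,1)$. Thus binning is not optimal for symmetric sources in general, even at $W=1$.

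We then consider replenishment sources, whose symbols keep their values until they are redrawn. For geometric lifetimes we determine $R(B,W)$ to within two bits, for all $B,W\ge1$ and all finite alphabets. Up to a constant independent of the alphabet, it is governed by the harmonic mean of $W+1$ mutual informations. The earlier bounds use the largest and the smallest of these. For $B=1$ we also treat arbitrary Markov-modulated lifetimes, to within a constant. Finally, we find $R(B,W)$ exactly for shift registers of length $B+W$ with a noisy output.

## I. Introduction

A streaming encoder saves rate by describing each frame relative to earlier ones. The price is that one lost packet can spoil many later frames. Etezadi, Khisti and Trott [1] formalized this tradeoff as the *rate-recovery function* $R(B,W)$. It is the least rate at which decoding can resume $W$ frames after a burst of $B$ erasures. For lossless recovery of a Markov source, their main theorem states that $R^-\le R(B,W)\le R^+$, where

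$$
R^-=H(s_1|s_0)+\frac{I(s_B;s_{B+W+1}|s_0)}{W+1},\qquad
R^+=H(s_1|s_0)+\frac{I(s_B;s_{B+1}|s_0)}{W+1}. \tag{1}
$$

The two bounds agree at $W=0$.

In this paper we ask where $R(B,W)$ lies between them for a fixed $W\ge1$. The lower bound in (1) treats all $W+1$ packets that follow the burst as equally useful. However, the early packets are written before the encoder knows which of the lost information will still matter. The upper bound makes the decoder recover every frame in the window, although only the last is required.

We first sharpen both bounds for general finite sources. We then determine the rate-recovery function of two classes of replenishment sources up to an additive constant, and that of a class of noisy shift registers exactly. For a general source the exact value remains open.

Section II reviews earlier work, and Section III gives the model. The results are stated in Section IV and proved in Sections V–VIII. Section IX concludes.

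**Notations.** Logarithms are binary, and $h_b$ is the binary entropy function. The frame at time $t$ is $s_t^n=(s_{t,1},\dots,s_{t,n})$. We write $[u]_i^j=(u_i,\dots,u_j)$ and $u_A=(u_t)_{t\in A}$. The matrix whose rows all equal $\pi$ is $\mathbf 1\pi$.

## II. Related Works

To our knowledge, the bounds (1) are the best published ones for general discrete sources. The lower bound is attained for linear semi-deterministic sources by the prospicient codes of [2]. The upper bound comes from binning each frame. For symmetric (reversible) sources it is optimal among memoryless encoders [1], [3]. Whether this remains true for general encoders is posed as an open problem in [2, Sec. III-D]. Corollary 1 gives a negative answer.

The closest later work is by Etezadi, Khisti and Chen [4]. They combine truncated prediction with binning for Gauss–Markov sources under quadratic distortion. Our schemes share with [2] and [4] the idea of binning an auxiliary process in place of the source.

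Several of our tools are borrowed. The general converse applies the Csiszár–Körner sum identity [5] to the two-decoder argument of [1]. The coding lemma uses the random binning method of Yassaee, Aref and Gohari [7]. Conditional replenishment in video coding goes back to Mounts [8]. Encoding before per-symbol demands are known also arises in the caching model of Wang, Lim and Gastpar [9]. There the phases are fixed, whereas here each packet must serve every possible burst position. The optimization in Theorem 3 involves the conditional entropy bound of Witsenhausen and Wyner [10].

## III. Problem Statement

### A. Rate-Recovery Function

We use the model of [1], with time shifted by one. Let $\{s_t\}$ be a stationary Markov chain with transition matrix $P$ on a finite alphabet $\mathcal S$, where $|\mathcal S|\ge2$. The frames $s_t^n$ consist of $n$ independent copies of the chain. Both terminals know $s_0^n$.

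At each time $t\in[1,\mathcal L]$ the encoder sends $f_t=\mathcal F_t(s_0^n,\dots,s_t^n)\in[1,2^{nR}]$. The channel may erase one interval of at most $B$ packets, whose position the encoder does not know. The decoder must output $s_t^n$ at time $t$, unless $t$ lies in that interval or among the $W$ times after it.

A rate is feasible if the probability of error vanishes as $n\to\infty$ for every erasure pattern. The limit as $\mathcal L\to\infty$ of the infimum of feasible rates is $R(B,W)$.

Throughout, $B,W\ge1$, and we write

$$
N=W+1,\qquad T=B+W+1,\qquad h=H(s_1|s_0),\qquad I_j=I(s_B;s_{B+j}|s_0).
$$

Thus $I_1\ge\dots\ge I_N$, $R^+=h+I_1/N$ and $R^-=h+I_N/N$.

### B. Replenishment Sources

Let $\{c_t\}$ be a stationary irreducible Markov chain of *modes* on a finite set $\mathcal C$. Fix a nonempty subset $\mathcal C_0$, and a distribution $\pi$ on a finite set with $H(\pi)>0$. If $c_t\in\mathcal C_0$, a new value $v_t\sim\pi$ is *born*, independently of the modes and of earlier values. Otherwise $v_t=v_{t-1}$. We consider two kinds of replenishment source.

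- The *modulated* source is $s_t=(c_t,v_t)$.
- The *geometric* source is $s_t=v_t$, where there are two modes, drawn i.i.d., and births have probability $1-\rho\in(0,1)$. Its transition matrix is $P=\rho I+(1-\rho)\mathbf 1\pi$.

The binary symmetric source with correlation $\rho\in(0,1)$ is the geometric source with $\pi$ uniform on $\{\pm1\}$.

## IV. Main Results

### A. Lossless Rate-Recovery Function

For a test channel $p(u|s_0,s_B,s_{T-1})$, put

$$
a(U)=I(U;s_B|s_0),\qquad b(U)=I(s_{T-1};s_T|U,s_0).
$$

Also define

$$
\Gamma=I_1-\min_{p(u|s_B,s_{B+1})}\big[I(U;s_B|s_0)+I(s_{B+1};s_{B+2}|U,s_0)\big]. \tag{2}
$$

By the support lemma [6, App. C], alphabets of size $|\mathcal S|^3+1$ suffice for both test channels, so the minima in (2) and (3) are attained.

**Theorem 1.** *For every finite stationary Markov source and all $B,W\ge1$,*

$$R^-\le\underline R\le R(B,W)\le\overline R\le R^+,$$

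*where*

$$
\underline R=h+\min_U\max\Big\{b(U),\ \frac{a(U)+b(U)}{N}\Big\},\qquad
\overline R=R^+-\frac{\lfloor N/2\rfloor}{N^2}\,\Gamma. \tag{3}
$$

The next result gives conditions under which the improvements are strict.

**Corollary 1.** *Let $B,W\ge1$.*

1. *If $P$ is nonsingular and has positive entries, then $\underline R>R^-$.*
2. *Let $P$ have positive entries and stationary law $\pi$, with $P\ne\mathbf 1\pi$. Put $\delta=\min_{x,y}P(x,y)/\pi(y)$. If $(1-\delta)^B<\delta$, then $\overline R<R^+$.*
3. *For every geometric source, $\Gamma\ge(1-\rho)I_1>0$, so $\overline R<R^+$.*

In particular, for a binary symmetric source with $0<\rho<1$, neither bound in (1) is tight at any $B,W\ge1$. They can even both miss the order of the excess rate.

**Corollary 2.** *For the binary symmetric source with $W=1$, uniformly in $B\ge1$,*

$$R(B,1)-h=\frac{\rho^3}{2\ln2}\big(1+O(\sqrt\rho)\big)\qquad\text{as }\rho\downarrow0 .$$

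Here $R^--h$ is of order $\rho^4$, and $R^+-h$ is of order $\rho^2$.

### B. Replenishment Sources

Let $\nu=\Pr(c_t\in\mathcal C_0)$. Let $\mathcal A_j$ be the event that the value held at time $B+j$ was born during $[1,B]$, and put $p_j=\Pr(\mathcal A_j)$.

A *stopping rule* is a random variable $\tau\in[1,N]$ such that $\{\tau=j\}$ is determined by $[c]_0^{B+j}$ and by randomness independent of the modes. One may think of $B+\tau$ as the time at which a lost value is sent again. Define

$$
r^*=\min_\tau\ \max_{1\le j\le N}\ \Pr(\mathcal A_j,\ \tau=j). \tag{4}
$$

Every rule is a mixture of finitely many deterministic rules, so (4) is a linear program. It does not involve $\pi$.

**Theorem 2.** *For every replenishment source and all $B,W\ge1$,*

$$R(B,W)\ge(\nu+r^*)H(\pi). \tag{5}$$

*If the source is geometric, or if $B=1$, then also*

$$R(B,W)\le(\nu+r^*)H(\pi)+\log\big(|\mathcal C_0|+3|\mathcal C\setminus\mathcal C_0|\big). \tag{6}$$

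**Corollary 3 (Harmonic-Mean Law).** *For every geometric source and all $B,W\ge1$,*

$$
0\le R(B,W)-\Big[1-\rho+\frac{\rho^{W+1}(1-\rho^B)}{1+\rho+\dots+\rho^W}\Big]H(\pi)\le2. \tag{7}
$$

*Moreover,*

$$
R(B,W)=H(s_1|s_0)+\Bigg(\sum_{j=1}^{W+1}\frac1{I(s_B;s_{B+j}|s_0)}\Bigg)^{-1}+O(1), \tag{8}
$$

*where the $O(1)$ term is bounded independently of $\pi$ and its alphabet. Formula (8) also holds when $B=1$ for a modulated source whose mode is the age of the current value, provided $p_N>0$.*

Replacing every term of the sum in (8) by the first gives $R^+$. Replacing every term by the last gives $R^-$. For geometric sources, both bounds in (1) therefore miss $R(B,W)$ by an amount that grows linearly in $H(\pi)$.

For example, take $\rho=0.8$, $B=2$, $W=5$ and $H(\pi)=2048$, which is the size of a $16\times16$ block of bytes. Then $R^-<443$ and $R^+>507$, while (7) gives $461.9<R(B,W)<464$.

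### C. Shift Registers with a Noisy Output

Let $\{z_t\}$ be i.i.d. on a finite alphabet, and put $K=B+W$. Let $y_t$ be the output of a finite memoryless channel $p(y|z)$ with input $z_{t-K}$. The source

$$s_t=(z_t,\dots,z_{t-K+1},y_t) \tag{9}$$

is Markov, with $h=H(z)+H(y|z)$. It is a noisy counterpart of the diagonally correlated sources of [2].

**Theorem 3.** *For the source (9) with $K=B+W$ and $B,W\ge1$,*

$$
R(B,W)=\underline R=h+\min_{V\to z\to y}\max\Big\{I(z;y|V),\ \frac{(B-1)H(z)+I(V;z)+I(z;y|V)}{N}\Big\}. \tag{10}
$$

For example, let $B=1$, let $z$ be a fair bit, and let the channel erase with probability $1-\rho$. Then $I(z;y|V)=\rho H(z|V)$, and (10) gives

$$
R^--h=\frac{\rho}{W+1},\qquad R(1,W)-h=\frac{\rho}{1+W\rho},\qquad R^+-h=\frac1{W+1}.
$$

For this source, (8) holds with no error term.

## V. General Upper and Lower Bounds: Proof of Theorem 1

### A. Lower Bound

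Fix a feasible rate $R$ and a horizon $\mathcal L\ge T$. Below, $\varepsilon_n\to0$ comes from Fano's inequality.

When nothing is erased, $s_t^n$ is decoded from $s_0^n$ and $[f]_1^t$. The packets before $f_t$ are functions of earlier frames. Hence

$$H(f_t|s_0^n,\dots,s_{t-1}^n)\ge n(h-\varepsilon_n).$$

Put $F=[f]_{B+1}^{T-1}$. Summing over these $W$ packets gives $H(F|s_0^n,s_B^n)\ge nW(h-\varepsilon_n)$. Therefore

$$nWR\ge H(F|s_0^n)\ge I(F;s_B^n|s_0^n)+nW(h-\varepsilon_n). \tag{11}$$

When $[1,B]$ is erased, $s_T^n$ is decoded from $(s_0^n,F,f_T)$. Hence

$$nR\ge H(s_T^n|F,s_0^n)-n\varepsilon_n. \tag{12}$$

Define

$$U_i=\big(F,\ (s_{0,k})_{k\ne i},\ (s_{T,k})_{k<i},\ (s_{B,k})_{k>i}\big).$$

The chain rule and the sum identity [5], [6, Sec. 2.3] give, respectively,

$$H(s_T^n|F,s_0^n)\ge\sum_iH(s_{T,i}|U_i,s_{0,i}), \tag{13}$$

$$H(s_T^n|F,s_0^n)-H(s_B^n|F,s_0^n)=\sum_i\big[H(s_{T,i}|U_i,s_{0,i})-H(s_{B,i}|U_i,s_{0,i})\big]. \tag{14}$$

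Let $J$ be uniform on $[1,n]$ and independent of everything else. Put $U=(J,U_J)$ and $s_t=s_{t,J}$. Since $F$ is computed before time $T$, we have the Markov chain $(U,s_0,s_B)\to s_{T-1}\to s_T$. So $U$ is admissible in (3), and $H(s_T|U,s_0)=h+b(U)$.

Now (12) and (13) give $R-h\ge b(U)-\varepsilon_n$. Adding (11) to (12) and using (14) gives

$$N(R-h)\ge a(U)+b(U)-N\varepsilon_n.$$

Letting $n\to\infty$ proves $R\ge\underline R$.

For any admissible $U$, the Markov chain gives $b(U)=I(s_B,s_{T-1};s_T|U,s_0)$. Expanding this,

$$
a(U)+b(U)=I_N+I(s_B;U|s_T,s_0)+I(s_{T-1};s_T|s_B,U,s_0). \tag{15}
$$

Hence $\underline R\ge R^-$.

### B. Coding with an Auxiliary Process

All our schemes use the following lemma, which is proved in the Appendix.

**Lemma 1.** *Let $\{(s_t,u_t)\}_{t\in\mathbb Z}$ be a stationary finite-alphabet Markov process of finite order, not necessarily ergodic. Write $\mathcal P_t=(s_k,u_k)_{k\le t}$. Suppose that:*

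- *$\mathcal P_{t-1}\to s_{t-1}\to s_t$ is a Markov chain;*
- *$s_t$ is a function of $(u_t,\mathcal P_{t-1})$;*
- *for $t\ge T$, $s_t$ is a function of $([u]_{B+1}^t,\mathcal P_0)$.*

*Put $\gamma=H(u_t|s_t,\mathcal P_{t-1})$. Then $R(B,W)\le R$ whenever*

$$H(u_A|u_{A^c},\mathcal P_0)\le|A|(R+\gamma)\quad\text{for all }A\subseteq[B+1,T], \tag{16}$$

$$H(u_t|[u]_{B+1}^{t-1},\mathcal P_0)\le R+\gamma\quad\text{for all }t>T, \tag{17}$$

*where $A^c=[B+1,T]\setminus A$.*

The first two conditions imply $H(u_t|\mathcal P_{t-1})=h+\gamma$. If (17) holds for every $t>B$, then (16) follows from the chain rule.

### C. Upper Bound

Choosing $U=s_{B+1}$ in (2) shows that $\Gamma\ge0$. So $\overline R\le R^+$.

Let $U$ attain the minimum in (2). By the functional representation lemma [6, App. B], $s_{B+1}$ is a function of $(U,s_B,\zeta)$ for a finite variable $\zeta$ independent of $(U,s_B)$. We generate $\zeta$ from $(U,s_B,s_{B+1})$ alone. Adjoining $\zeta$ to $U$ leaves the first term in the brackets of (2) unchanged, and does not increase the second. So we may assume that $s_{B+1}$ is a function of $(U,s_B)$.

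Call those two terms $a'$ and $b'$, and put $\theta=\lfloor N/2\rfloor/N$. Since $a'+b'\le I_1$,

$$N(\overline R-h)=(1-\theta)I_1+\theta(a'+b')\ge b'. \tag{18}$$

**Auxiliary process.** Let $\omega_t\in\{0,+,-\}$ be independent of the source, with probabilities $1-2\theta,\theta,\theta$. The value $0$ persists forever, while $+$ and $-$ alternate.

If $\omega_t=+$, let $u_t=(\omega_t,U_t)$, where $U_t$ is the output of the test channel with input $(s_{t-1},s_t)$. Otherwise let $u_t=(\omega_t,s_t)$. The pair $(u_{t-1},u_t)$ determines $s_t$, so the three conditions of Lemma 1 hold.

The variable $u_t$ depends on the past only through $(\omega_{t-1},s_{t-1})$. Therefore $H(u_t|[u]_{B+1}^{t-1},\mathcal P_0)$ exceeds $h+\gamma$ by $I(u_t;s_{t-1}|[u]_{B+1}^{t-1},\mathcal P_0)$. Evaluating this for each value of $\omega_{B+1}$ gives

$$
H(u_t|[u]_{B+1}^{t-1},\mathcal P_0)=h+\gamma+
\begin{cases}
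(1-\theta)I_1+\theta a',&t=B+1,\\
\theta b',&t=B+2,\\
0,&t\ge B+3.
\end{cases} \tag{19}
$$

With $R=\overline R$, this proves (17), and it proves (16) for $A=[B+1,T]$.

**Proper subsets.** For any finite set $D$ of positive times, stationarity gives

$$H(u_{D+1}|\mathcal P_0)=H(u_D|\mathcal P_{-1})\ge H(u_D|\mathcal P_0). \tag{20}$$

Take $D=\{t,t+1\}$ and subtract both sides from $H([u]_t^{t+2}|\mathcal P_0)$. This gives

$$H(u_t|u_{t+1},u_{t+2},\mathcal P_0)\le H(u_{t+2}|u_t,u_{t+1},\mathcal P_0)=h+\gamma. \tag{21}$$

Suppose first that $A^c$ contains two consecutive times. Apply the chain rule to the later elements of $A$ in increasing order, and then to the earlier elements in decreasing order. By (21), each term is at most $h+\gamma$. So (16) holds.

Now suppose that $A^c$ is nonempty and contains no two consecutive times. Then $|A|\ge\lfloor N/2\rfloor=\theta N$. Let $m=\min A^c$ and $m'=\min(m+1,T)$. By (20) and (19),

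$$
\begin{aligned}
H([u]_{B+1}^{m'}|u_m,\mathcal P_0)&\le H([u]_{B+1}^{m'}|\mathcal P_0)-H(u_{B+1}|\mathcal P_0)\\
&=(m'-B-1)(h+\gamma)+\theta b'.
\end{aligned}
$$

Exactly $m'-B-1$ elements of $A$ lie in $[B+1,m']$, and each later element adds at most $h+\gamma$. Hence

$$H(u_A|u_{A^c},\mathcal P_0)\le|A|(h+\gamma)+\theta b'.$$

By (18), $\theta b'\le\theta N(\overline R-h)\le|A|(\overline R-h)$. So (16) holds in this case too, and Theorem 1 follows. ∎

## VI. Positive and Binary Sources: Proof of Corollaries 1 and 2

### A. Strictness of the Lower Bound

Suppose that $P$ is positive and nonsingular, and that $\underline R=R^-$. Then the last two terms of (15) vanish for a minimizing $U$. Fix a value of $(s_0,u)$ with positive probability, and write $x,z$ for the values of $s_B,s_T$.

Since $P$ is positive, $p(z|u,s_0)>0$ for all $z$. The vanishing of $I(s_B;U|s_T,s_0)$ gives

$$p(x|z,u,s_0)=\frac{P^B(s_0,x)P^N(x,z)}{P^T(s_0,z)}>0.$$

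In particular, every $x$ has positive conditional probability. The vanishing of the last term of (15) shows that $p(\cdot|x,u,s_0)$ is a row of $P$, say row $\phi(x)$. By Bayes' rule,

$$P(\phi(x),z)=\alpha(x)\beta(z)P^N(x,z) \tag{22}$$

for positive functions $\alpha$ and $\beta$. The right side is a nonsingular matrix, so $\phi$ is a bijection.

We finish with the contraction argument of Birkhoff [11]. Fix $z\ne z'$. For a positive matrix $M$, let $\kappa(M)$ be the largest value of $M(x,z)/M(x,z')$ over $x$, divided by the smallest. By (22), $\kappa(P^N)=\kappa(P)$.

On the other hand, $N\ge2$, so each ratio $P^N(x,z)/P^N(x,z')$ is an average of the ratios $P(y,z)/P(y,z')$ with strictly positive weights. The latter ratios are not all equal, because $P$ is nonsingular. Hence $\kappa(P^N)<\kappa(P)$, a contradiction.

### B. Strictness of the Upper Bound

For part 2 we use the Doeblin decomposition $P=\delta\mathbf 1\pi+(1-\delta)Q$, where $Q$ is stochastic and $\pi Q=\pi$. Let $U=s_{B+1}$ when the step from $s_B$ uses the first component, and let $U=*$ otherwise. Then $U$ is independent of $(s_0,s_B)$, and

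$$I(s_{B+1};s_{B+2}|U,s_0)\le(1-\delta)I(s_0;s_1).$$

Put $\lambda=(1-\delta)^B$. Then $P^{B+1}=(1-\lambda)\mathbf 1\pi+\lambda PQ^B$. Convexity and data processing give $I(s_0;s_{B+1})\le\lambda I(s_0;s_1)$. Since $I_1=I(s_0;s_1)-I(s_0;s_{B+1})$, we obtain

$$\Gamma\ge(\delta-\lambda)I(s_0;s_1)>0.$$

For part 3, define $U$ in the same way from $P=(1-\rho)\mathbf 1\pi+\rho I$. On $\{U=*\}$ we have $s_{B+1}=s_B$. The two terms in the brackets of (2) are therefore $0$ and $\rho I_1$. Finally, $I_1>0$, because $s_B$ is not determined by $s_0$ and the rows of $P$ are distinct. ∎

### C. Weakly Correlated Binary Sources

Let $s_t\in\{\pm1\}$ and $W=1$. Define

$$C(x)=1-h_b\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2.$$

**Coding scheme.** Let $e_t\in\{0,1\}$ be i.i.d. with $\Pr(e_t=0)=\rho$. Define $u_t=(e_t,w_t)$ jointly with the source as follows.

- If $e_{t-1}=1$, let $w_t$ be an independent fair sign. Put $s_t=w_t$ if $e_t=1$, and $s_t=s_{t-1}$ otherwise.
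- If $e_{t-1}=0$, draw $s_t$ from $P(s_{t-1},\cdot)$ independently of $e_t$, and put $w_t=s_t$.

In both cases $s_t$ has the correct law given the past. Moreover, $s_t=w_{t-1}$ when $(e_{t-1},e_t)=(1,0)$, and $s_t=w_t$ otherwise. So the three conditions of Lemma 1 hold. We have

$$H(u_t)\le h_b(\rho)+1,\qquad h+\gamma=H(u_t|\mathcal P_{t-1})=h_b(\rho)+1-\rho C(\rho).$$

The lemma therefore gives

$$R(B,1)-h\le\rho C(\rho)=\frac{\rho^3}{2\ln2}\big(1+O(\rho^2)\big). \tag{23}$$

**Converse.** Let $U$ attain the minimum in (3). By Theorem 1 and (23), $a(U)\le2\rho^3$. Put $\mu=E[s_{B+1}|U,s_0]$. The series for $C$ gives

$$b(U)=E[C(\rho)-C(\rho\mu)]\ge\frac{\rho^2}{2\ln2}E[1-\mu^2].$$

Next, write

$$
\rho=E[s_Bs_{B+1}]=E[s_B(s_{B+1}-\mu)]+E\big[(E[s_B|U,s_0]-\rho^Bs_0)\mu\big]+\rho^{2B+1}.
$$

The first term is at most $E|s_{B+1}-\mu|=E[1-\mu^2]$. By Pinsker's inequality, the second is at most $\sqrt{2a(U)\ln2}\le2\rho^{3/2}$. Hence

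$$R(B,1)-h\ge b(U)\ge\frac{\rho^3}{2\ln2}\big(1-2\sqrt\rho-\rho^2\big).$$

Together with (23), this proves Corollary 2. ∎

## VII. Replenishment Sources: Proof of Theorem 2 and Corollary 3

### A. Lower Bound

We extract a stopping rule from an arbitrary code. Let the burst be $[1,B]$, and put

$$F_j=[f]_{B+1}^{B+j},\qquad G=(v_0^n,c_0^n,\dots,c_T^n).$$

**Information in one packet.** Fix $j\in[1,N]$ and let $t=B+j$. The packets before $f_t$ are functions of $(G,v_1^n,\dots,v_{t-1}^n)$. Decoding in the absence of erasures therefore requires

$$H(f_t|G,v_1^n,\dots,v_{t-1}^n)\ge n\nu H(\pi)-n\varepsilon_n.$$

Both $F_{j-1}$ and $v_B^n$ are functions of these conditioning variables. Since $H(f_t)\le nR$, it follows that

$$I(f_{B+j};v_B^n|F_{j-1},G)\le n\big(R-\nu H(\pi)+\varepsilon_n\big). \tag{24}$$

**Residual uncertainty.** For each coordinate $i$, each $j\in[0,N]$ and each value $g$ of $G$, define

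$$x_{i,j}(g)=\frac{H(v_{B,i}\,|\,v_{B,1},\dots,v_{B,i-1},F_j,G=g)}{H(\pi)}.$$

Write $\mathcal A_{j,i}$ for the event $\mathcal A_j$ in coordinate $i$. The numbers $x_{i,j}$ have three properties.

- They lie in $[0,1]$ and are nonincreasing in $j$.
- On $\mathcal A_{0,i}$ we have $x_{i,0}=1$.
- $x_{i,j}$ does not depend on the modes after time $B+j$. Indeed, the encoder is causal, so the conditional law of $(v_B^n,F_j)$ given $G$ does not depend on them.

By the chain rule, (24) becomes

$$\frac{H(\pi)}n\sum_iE[x_{i,j-1}-x_{i,j}]\le R-\nu H(\pi)+\varepsilon_n. \tag{25}$$

Given $G=g$, let $S$ be the set of coordinates in which $\mathcal A_N$ occurs. For $i\in S$ we have $v_{T,i}=v_{B,i}$. Hence

$$H(\pi)\sum_{i\in S}x_{i,N}(g)\le H\big((v_{B,i})_{i\in S}\big|F_N,G=g\big)\le H(v_T^n|F_N,G=g).$$

Decoding at time $T$ after the burst then gives

$$\frac{H(\pi)}n\sum_iE\big[x_{i,N}\mathbf 1_{\mathcal A_{N,i}}\big]\le\varepsilon_n. \tag{26}$$

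**The stopping rule.** Draw $J$ uniformly from $[1,n]$ and $\xi$ uniformly from $(0,1)$, independently. Let $\tau$ be the first $j\in[1,N-1]$ with $x_{J,j}\le\xi$. If there is none, let $\tau=N$.

By the third property, $\tau$ is a stopping rule for the modes of coordinate $J$. Its independent randomness consists of $J$, $\xi$, $v_0^n$ and the modes of the other coordinates.

On $\mathcal A_{0,J}$, the probability of $\{\tau=j\}$ given $(G,J)$ is $x_{J,j-1}-x_{J,j}$ for $j<N$. For $j=N$ it is $(x_{J,N-1}-x_{J,N})+x_{J,N}$. Since $\mathcal A_j\subseteq\mathcal A_0$, the bounds (25) and (26) yield

$$H(\pi)\Pr(\mathcal A_{j,J},\ \tau=j)\le R-\nu H(\pi)+2\varepsilon_n\qquad\text{for every }j\in[1,N].$$

The maximum of the left side over $j$ is at least $r^*H(\pi)$. This proves (5).

### B. Evaluation of the Linear Program

Suppose that the source is geometric, or that $B=1$, the mode is the age and $p_N>0$. In both cases

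$$\Pr\big(\mathcal A_N\,\big|\,[c]_0^{B+j}\big)=\mathbf 1_{\mathcal A_j}\,p_N/p_j.$$

Multiply by $\mathbf 1\{\tau=j\}$, take expectations and sum over $j$. For every stopping rule this gives

$$\sum_{j=1}^N\frac{\Pr(\mathcal A_j,\ \tau=j)}{p_j}=1.$$

So the maximum in (4) is at least $(\sum_j1/p_j)^{-1}$. Equality holds when $\tau$ is independent of the modes and $\Pr(\tau=j)$ is proportional to $1/p_j$. Thus

$$r^*=\Big(\sum_{j=1}^N\frac1{p_j}\Big)^{-1}. \tag{27}$$

### C. Coding Scheme

Give each coordinate a finite random label $\omega$, constant in time and independent of the modes and values. A *schedule* is a time-invariant rule that decides, at each time without a birth, whether to *repeat* the current value. It may use $\omega$ and a bounded number of the most recent modes.

Call a schedule *valid* if every value born in $[1,B]$ and still held at time $T$ is repeated during $[B+1,T]$. Put

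$$q_j=\Pr(\mathcal A_j,\ \text{a repeat occurs at time }B+j).$$

**Lemma 2.** *For every valid schedule,*

$$R(B,W)\le\big(\nu+\max_jq_j\big)H(\pi)+\log\big(|\mathcal C_0|+3|\mathcal C\setminus\mathcal C_0|\big).$$

*Proof.* Let $w_t=v_t$ at births and repeats, and let $w_t=*$ otherwise. Put $u_t=(\omega,c_t,w_t)$.

Let $\hat v_t$ be the last entry of $[w]_{B+1}^t$ other than $*$, or $v_0$ if there is none. Then $\hat v_t=v_t$, unless $v_t$ was born in $[1,B]$ and has not been repeated during $[B+1,t]$. By validity, $\hat v_t=v_t$ for all $t\ge T$. So the three conditions of Lemma 1 hold.

For $t>B$, let $\ell_t$ record the mode $c_t$. When $c_t\notin\mathcal C_0$, let it also record which of the following cases occurs:

1. there is no repeat;
2. $t\le T$ and a value born in $[1,B]$ is repeated;
3. any other repeat takes place.

In case 1, $w_t=*$. In case 3, $w_t=\hat v_{t-1}$. At a birth and in case 2, $w_t$ has law $\pi$ given $\ell_t$, because $\ell_t$ depends only on $\omega$ and the modes. Therefore

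$$H(u_t|[u]_{B+1}^{t-1},\mathcal P_0)\le H(\ell_t)+\big(\nu+\max_jq_j\big)H(\pi)\qquad\text{for all }t>B.$$

The variable $\ell_t$ takes at most $|\mathcal C_0|+3|\mathcal C\setminus\mathcal C_0|$ values, and $\gamma\ge0$. Lemma 1 gives the claim. ∎

To prove (6), it remains to find a valid schedule with $\max_jq_j=r^*$.

**Single erasure.** Let $B=1$. Let $\omega$ select a deterministic rule from an optimal mixture in (4). For a value born at time $t_0$, apply this rule to the modes $c_{t_0-1},c_{t_0},\dots$. Repeat the value at time $t_0+\tau$ if it is still held. This schedule is valid, and $q_j=\Pr(\mathcal A_j,\tau=j)$, as required.

**Geometric source, arbitrary burst length.** Let $\omega$ be a residue modulo $N$, and write $\alpha_k=\Pr(\omega\equiv k)$ for every integer $k$. Repeat a value whenever its age $k$ satisfies $1\le k\le B+W$ and $k\equiv\omega$.

During $[B+1,T]$, a surviving value born in $[1,B]$ passes through $N$ consecutive ages in this range. So the schedule is valid, and

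$$q_j=(1-\rho)\sum_{k=j}^{j+B-1}\rho^k\alpha_k. \tag{28}$$

We choose the law of $\omega$ to make these loads equal. Let $m=N/\gcd(B,N)$. The residues $B,2B,\dots,mB$ are distinct, and $mB\equiv0$. Give the residue $lB$ probability proportional to $\rho^{-lB}$ for $1\le l\le m$. Give all other residues probability zero.

Let $1\le j\le N-1$. Either $j\equiv lB$ for some $l\in[1,m-1]$, or $\alpha_j=\alpha_{j+B}=0$. In both cases $\rho^B\alpha_{j+B}=\alpha_j$. Hence

$$q_{j+1}-q_j=(1-\rho)\rho^j\big(\rho^B\alpha_{j+B}-\alpha_j\big)=0.$$

Also, $p_j=\rho^j(1-\rho^B)$, so (28) gives

$$\sum_{j=1}^N\frac{q_j}{p_j}=\frac{1-\rho}{1-\rho^B}\sum_{i=0}^{B-1}\rho^i\sum_{j=1}^N\alpha_{i+j}=1.$$

By (27), every $q_j$ equals $r^*$. This completes the proof of Theorem 2. ∎

### D. Harmonic-Mean Law

For the geometric source, $\nu=1-\rho$ and $p_j=\rho^j(1-\rho^B)$, and the constant in (6) is $\log4=2$. So Theorem 2 and (27) give (7).

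For either class of sources in Corollary 3,

$$I(s_B;s_{B+j}|s_0,[c]_0^T)=p_jH(\pi),\qquad H(s_1|s_0,[c]_0^T)=\nu H(\pi).$$

Removing the conditioning on the modes changes each quantity by at most $(T+1)\log|\mathcal C|$. The map $(y_j)\mapsto(\sum_j1/y_j)^{-1}$ has nonnegative partial derivatives whose sum is at most one, so it is 1-Lipschitz in the maximum norm. Now (8) follows from Theorem 2 and (27). ∎

## VIII. Shift Registers with a Noisy Output: Proof of Theorem 3

### A. Coding Scheme

Fix a test channel $p(v|z)$, and let $r$ be the maximum in (10) for this channel. Generate $V_k$ from $z_k$ independently for each $k$, and put

$$w_t=(z_t,\dots,z_{t-B+1},V_{t-B}),\qquad u_t=(w_t,y_t).$$

This is the rearrangement used in [2], with its oldest entry quantized. The three conditions of Lemma 1 hold, with $\gamma=H(V|z)$. We verify (16) and (17) for $R=h+r$.

By stationarity,

$$H(w_t|w_{t+1})=H(w_t|w_{t-1})=H(z)+\gamma.$$

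If $A^c$ is nonempty, apply the chain rule outward from one of its elements. This gives $H(w_A|w_{A^c})\le|A|(H(z)+\gamma)$. For the full window,

$$H([w]_{B+1}^T)\le N(H(z)+\gamma)+(B-1)H(z)+I(V;z).$$

For $t<T$, the input $z_{t-K}$ of $y_t$ is part of $\mathcal P_0$. The input of $y_T$ is $z_1$, and $V_1$ is part of $w_{B+1}$. Hence

$$H(y_A|[w]_{B+1}^T,\mathcal P_0)\le|A|H(y|z)+\mathbf 1\{T\in A\}\,I(z;y|V).$$

Adding these bounds proves (16). Proper subsets use the first term of the maximum in (10), and the full window uses the second.

For $t>T$, the input of $y_t$ is contained in $[w]_{B+1}^{t-1}$. So the left side of (17) is $h+\gamma$. Thus $R(B,W)\le h+r$.

### B. Converse

Let $U$ be admissible in (3), and put $V=(U,s_0,[z]_2^K)$. Then $V\to z_1\to y_T$ is a Markov chain.

The state $s_{T-1}$ contains $[z]_1^K$, and $s_T$ contains $([z]_2^K,y_T)$. Hence

$$b(U)\ge H([z]_2^K|U,s_0)+I(z_1;y_T|V).$$

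The state $s_B$ contains $[z]_1^B$, which is independent of $s_0$. Hence

$$a(U)+H([z]_2^K|U,s_0)\ge I(V;[z]_1^B)=I(V;z_1)+(B-1)H(z).$$

So each term of the maximum in (3) is at least the corresponding term in (10). Therefore $\underline R$ is at least the right side of (10), and Theorem 1 completes the proof. ∎

## IX. Conclusions

We sharpened both general bounds on the lossless rate-recovery function at a fixed recovery window. The earlier lower bound is never tight for a positive nonsingular transition matrix, and binning is never optimal for a geometric replenishment source. For the latter sources the rate-recovery function is now known to within two bits. For noisy shift registers of length $B+W$ it is known exactly.

Three questions remain. The exact rate is unknown for the binary symmetric source at a fixed correlation. We do not know whether the condition on $B$ in part 2 of Corollary 1 can be removed. Finally, for general modulated sources with $B\ge2$, we have no scheme that matches (5).

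## Appendix: Proof of Lemma 1

We use two facts about uniform random binning of i.i.d. finite-alphabet sequences [7, Theorem 1 and Lemma 1].

**(i)** Suppose $X^n$ is binned at a rate below $H(X|Z)$. Then the joint law of the bin index and $Z^n$ approaches that of an independent uniform index and $Z^n$, in expected total variation.

**(ii)** (Slepian–Wolf.) Suppose each $X_t^n$ is binned independently at rate $R_t$, and that $\sum_{t\in A}R_t>H(X_A|X_{A^c},Z)$ for every nonempty $A$. Then all the sequences can be recovered from their indices and $Z^n$ with vanishing expected error probability.

Fix $\mathcal L$ and $\eta>0$, and let $d$ be the order of the process. Call the pairs $(s_k^n,u_k^n)$ with $-B-d\le k\le0$ the *initial segment*. For each $t\in[1,\mathcal L]$, assign to $u_t^n$ two independent random bin indices: $f_t$ at rate $R+2\eta$, and $k_t$ at rate $\max(\gamma-\eta,0)$. Their total rate exceeds $R+\gamma$.

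**Ideal system.** Draw $n$ independent copies of the process. Give the decoder the initial segment, every $k_t$, and the unerased $f_t$.

Before a burst, the decoder recovers $u_t^n$ and then $s_t^n$, one time at a time. This succeeds by (ii), since (17) implies $H(u_t|\mathcal P_{t-1})\le R+\gamma$.

The decoder treats any burst as one of length $B$ with the same endpoint. It knows the $d$ pairs preceding that interval, and these can replace the infinite past in (16) and (17). By stationarity, (16) and (ii), it recovers the next $N$ auxiliary sequences jointly once their packets have arrived. By (17), it then recovers each later one on arrival. The third condition of the lemma supplies the required frames.

There are finitely many erasure patterns and times, so the total expected error probability vanishes.

**Actual system.** Using shared randomness, both terminals draw the initial segment from its conditional law given $s_0^n$. They also draw the $k_t$ uniformly and independently.

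At time $t$ the encoder draws $u_t^n$ from its ideal conditional law given $k_t$, $s_t^n$ and the preceding pairs. It chooses arbitrarily if that law is undefined. It then sends $f_t$.

By the first condition of the lemma, the source has the same transition law in both systems. The systems therefore differ only in the conditional law of $k_t$ given $s_t^n$ and the preceding pairs. Their total variation distance is at most the sum over $t$ of the mean distance of this law from uniform in the ideal system. By (i) and the definition of $\gamma$, the expectation of this sum tends to zero.

The expected error probability of the actual system thus vanishes. The binnings and all the randomness used by the terminals are independent of the source. Fixing a good realization gives a deterministic causal code of rate $R+2\eta$. Since $\mathcal L$ and $\eta$ were arbitrary, the lemma follows. ∎

## References

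[1] F. Etezadi, A. Khisti and M. Trott, "Zero-delay sequential transmission of Markov sources over burst erasure channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1410.2326.

[2] F. Etezadi, A. Khisti and M. Trott, "Sequential coding of Markov sources over burst erasure channels," arXiv:1202.5259, 2012.

[3] A. Khisti, F. Etezadi and M. Trott, "Real-time coding of Markov sources over erasure channels: When is binning optimal?" in *Proc. Int. Zurich Seminar on Communications*, 2012.

[4] F. Etezadi, A. Khisti and J. Chen, "A truncated prediction framework for streaming over erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7322–7351, 2017.

[5] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[6] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[7] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1203.0730.

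[8] F. W. Mounts, "A video encoding system with conditional picture-element replenishment," *Bell Syst. Tech. J.*, vol. 48, 1969.

[9] C.-Y. Wang, S. H. Lim and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553, 2015.

[10] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[11] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.
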